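# Two Moments Suffice: Robustness and Oracle Properties of the Clipped Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of predictors $p$, the adaptive $\tau$-Lasso has the oracle property when the predictors have two moments and the errors have none. This paper shows that the same moments suffice for $p\gg n$, in polynomial time and at the rates that are optimal for Gaussian data. A different estimator is needed, because the $\tau$-Lasso can then discard every relevant variable. We clip the entries of the regression matrix and assume only that the first and second moments of linear forms in the predictors are comparable. One linear program then recovers all $k$-sparse vectors from $O(k\log(ep/k))$ observations, attains the minimax rate under Cauchy errors, and withstands a constant fraction of outlying responses. Basis pursuit needs nearly $\log p$ moments for the first of these guarantees. An adaptive version identifies the support from $O(k\log p)$ observations at the optimal signal strength $\sigma\sqrt{\log p/n}$, without incoherence conditions. Finally, with any smaller number of moments, we prove that low-degree tests fail with polynomially more than $k\log p$ observations.

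## I. Introduction

Sparse linear regression is well understood for Gaussian data. About $k\log(ep/k)$ observations are needed to estimate a $k$-sparse vector stably, and the minimax error is of order $\sigma\sqrt{k\log(ep/k)/n}$ [3], [4]. The support can be identified once the nonzero coefficients exceed a multiple of $\sigma\sqrt{\log p/n}$ [5], [6]. Convex programs reach these limits.

Robust estimators are designed for much heavier tails. Mozafari-Majd and Koivunen [1] combined the $\tau$-scale of Yohai and Zamar [2] with an adaptive $\ell_1$-norm penalty. They proved the oracle property using second moments of the predictors and no moments of the errors. Their motivation is high-dimensional, but their asymptotics keep $p$ fixed and concern the global minimum of a nonconvex function. Following [7], they also observe that good leverage points on irrelevant predictors disturb variable selection.

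When $p$ is large, such points occur without any contamination. Every observation has some irrelevant predictor with a huge value, and that predictor can fit the observation at almost no cost in $\ell_1$-norm. Lecué and Mendelson [8] showed that basis pursuit therefore needs nearly $\log p$ moments, whereas exhaustive search needs none. This leaves open how many moments an *efficient* estimator needs.

This paper shows that two are enough and gives evidence that fewer are not. The method is entrywise winsorization of the predictors, a remedy that [1] sets aside. Clipping at $\sqrt{n/\log p}$ changes the relevant predictors in only $O(k\log p)$ observations. These can be treated as outlying responses, and under a Lipschitz loss they cost no more than the minimax error.

The contributions are as follows.

- With any fixed number of moments, the $\tau$-Lasso and the adaptive $\tau$-Lasso built on it can miss the entire support (Proposition 1).
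- With two moments, a linear program attains the minimax rate. It needs no moments of the errors and no estimate of their scale (Theorem 1).
- An adaptive version has the oracle property with $n\gtrsim k\log p$ at the optimal signal strength (Theorem 2 and Corollary 1).
- The linear program recovers all sparse vectors simultaneously, under outliers and a limited number of bad leverage points (Theorem 3).
- With $\alpha<2$ moments, low-degree tests need polynomially more observations (Theorem 4).

### A. Related work

- Normalizing the columns does not repair basis pursuit for uniform recovery [9]. For one fixed support, it does yield restricted eigenvalue bounds under few moments [10], [11]. That route is not robust, since one outlier can inflate a column norm without limit.
- Truncated predictors were used in [12], [13] under fourth moments, with a slower rate or with bounds that depend on the size of the regression vector. Median-of-means methods appear in [14], [15].
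- The LAD-Lasso is from [16]. Its constrained form is analyzed under adversarial responses and Gaussian predictors in [17].
- Our adaptive stages follow the multi-stage relaxation of [6], with Mallows-type row weights added. The oracle results for robust losses in [18], [19] assume predictors that are light-tailed, possibly after weighting. They also lose a factor growing with $k$ in sample size or signal strength.
- The lower bound uses a mean-cancelling mixture as in [20], coordinate degree [23], and conditioning as in [24]. The hard instances of [20] contain outliers and those of [21] are ill-conditioned. Ours follow the linear model exactly, with comparable spread in all directions.

### B. Organization

Sections II and III give the notation and the model, and Section IV defines the estimators. Section V treats consistency and oracle properties, Section VI robustness, and Section VII the lower bound. Section VIII concludes. All proofs are in the Supplemental Material.

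## II. Notation

The support of $\beta_0$ is $S$, and $v_J$ is the restriction of $v$ to an index set $J$. The Euclidean and operator norms are written $\|\cdot\|$. For real $s\ge1$, let
$$\|v\|_{(s)}=\max\{\|v\|,\ \|v\|_1/\sqrt s\}.$$
A tuning parameter $L\ge1$ determines
$$\ell=\sqrt{L/n},\qquad T=1/\ell .$$
The constants $c,C$ may change from line to line. They are absolute unless a dependence is stated.

## III. Data Model

The clean sample consists of i.i.d. observations
$$y_i=x_i^\top\beta_0+u_i,\qquad i=1,\dots,n,$$
where $\beta_0\in\mathbb R^p$ has at most $k$ nonzero entries, $1\le k\le p$. The errors have distribution function $F$ and are independent of the predictors. The matrix $X$ has rows $x_i^\top$.

*Assumption 1:* For some $\kappa>0$ and all $v\in\mathbb R^p$,
$$\mathbb E|x^\top v|\ge\kappa\|v\|,\qquad \mathbb E(x^\top v)^2\le\|v\|^2 .$$

For fixed $p$, this says, after rescaling, that the second-moment matrix is finite and nonsingular. The coordinates may be dependent and asymmetric.

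An adversary who knows $\beta_0$ and the sample replaces at most $m$ observations $(y_i,x_i)$, and at most $o$ further responses, by arbitrary values. We observe the result $(\tilde y_i,\tilde x_i)$.

## IV. The Clipped Lasso

### A. Definition

Let $w_i$ and $\tilde w_i$ be obtained from $x_i$ and $\tilde x_i$ by projecting each entry onto $[-T,T]$. The *clipped Lasso* is any
$$\hat\beta\in\operatorname*{argmin}_\beta\ \frac1n\sum_{i=1}^n|\tilde y_i-\tilde w_i^\top\beta|+A\ell\|\beta\|_1. \tag{1}$$

For the adaptive version, let $\rho=\log\cosh$ and $\psi=\rho'=\tanh$. Given a scale $\sigma$ and a set $J$ of selected variables, put
$$\mathcal L_J(\beta)=\frac\sigma n\sum_{i=1}^n\Big(1-\frac{\|\tilde w_{iJ}\|^2}{T^2}\Big)_+\rho\Big(\frac{\tilde y_i-\tilde w_i^\top\beta}{\sigma}\Big).$$
The *adaptive clipped Lasso* starts from $J_0=\emptyset$ and iterates
$$\beta^{(t)}\in\operatorname*{argmin}_\beta\ \mathcal L_{J_t}(\beta)+A'\ell\|\beta_{J_t^c}\|_1,\qquad J_{t+1}=\{j:|\beta_j^{(t)}|>B\sigma\ell\}. \tag{2}$$
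An observation is down-weighted only for its leverage on the variables selected so far.

### B. Computation

Problem (1) is a linear program. Each stage of (2) is convex, and $\lfloor\log_2k\rfloor+1$ stages identify the support.

### C. Choice of tuning parameters

On clean data, $L\asymp\log p$ requires no knowledge of $k$. A larger $L$ gives higher confidence and tolerates more bad leverage points. Under the normalization of Assumption 1, $A$ is an absolute constant. The constants $A'$ and $B$ depend on $\kappa$, and (2) also needs an upper bound $\sigma$ on an $M$-scale of the errors.

## V. Consistency and Oracle Properties

We first show that changing the loss alone cannot work. The mechanism is the one found in [8].

*Proposition 1:* Let the entries of $X$ be i.i.d. Student variables with $\nu>2$ degrees of freedom, scaled to unit variance. Then Assumption 1 holds with $\kappa=\kappa(\nu)$. Fix $K\ge1$, and let $|S|\le n$ and $p\ge n^{2\nu+3}$. With probability tending to one, for all real functions $\Lambda$, all $\lambda>0$ and all weights $a_j\in[1/K,K]$, every minimizer of
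$$\Lambda(y-X\beta)+\lambda\sum_j a_j|\beta_j|$$
vanishes on $S$.

*Proof:* Section S.II.

*Remark 1:* This covers the Lasso, LAD-Lasso, sparse LTS, $MM$-Lasso and $\tau$-Lasso, however large the true coefficients are. An adaptive step that keeps the zeros of such a pilot inherits the failure.

*Assumption 2:* For some $\sigma>0$ and all $0<t\le\sigma$, we have $F(t)\ge\frac12+\frac t{4\sigma}$ and $F(-t)\le\frac12-\frac t{4\sigma}$.

Every symmetric unimodal density satisfies this with $\sigma$ equal to the median of $|u|$.

*Theorem 1:* There are absolute constants $A,C$ with the following property. Suppose that Assumptions 1 and 2 hold and that
$$L\ge\max\{\log(ep/k),\,m\},\qquad n\ge C\kappa^{-2}(kL+o). \tag{3}$$
With probability at least $1-3e^{-L}$, simultaneously for all $k$-sparse $\beta_0$ and all contaminations,
$$\|\hat\beta-\beta_0\|\le\frac{C\sigma}{\kappa^2}\sqrt{\frac{kL+o}{n}} .$$

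*Proof:* Section S.III.

*Remark 2:* For $L=\log(ep/k)$ and $o\le kL$, this is the minimax rate for clean Gaussian data [3], [4].

*Theorem 2:* There are positive constants $\eta,A',B,C$, depending only on $\kappa$, with the following property. Suppose that Assumption 1 holds and that the errors are symmetric with $\mathbb E\tanh^2(u/\sigma)\le\eta$. Count all outliers in $m$, so that $o=0$. Fix $\beta_0$ with $|S|=k$, and suppose that
$$L\ge\max\{C\log(ep),\,m\},\qquad n\ge CkL,\qquad \min_{j\in S}|\beta_{0j}|\ge3B\sigma\sqrt{L/n}.$$
With probability at least $1-e^{-L/2}$, for all contaminations and all $t>\log_2k$,
$$J_t=S,\qquad \|\beta^{(t)}-\beta_0\|_\infty\le2B\sigma\sqrt{L/n}.$$

*Proof:* Section S.IV.

*Remark 3:* Every symmetric law admits such a $\sigma$. For $L\asymp\log p$, the signal condition has the order that is necessary for Gaussian data [5]. Thresholding the estimator of Theorem 1 would require a signal larger by a factor $\sqrt k$.

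*Corollary 1:* Under the conditions of Theorem 2, any estimator refitted on $J_t$ equals its oracle version with probability at least $1-e^{-L/2}$.

*Proof:* The two coincide when $J_t=S$. ∎

*Remark 4:* Suppose the data are clean, and fix $\kappa$, $\beta_{0S}$ and the law of $(x_S,u)$. If $\log p=o(n)$, choose $L$ with $\log(ep)\ll L\ll n$. The refitted $\tau$-estimator then has the limit law of the oracle $\tau$-estimator. This is the conclusion that [1, Theorem 4] obtains for fixed $p$.

## VI. Robustness

The next result makes no probabilistic assumption on the errors.

*Theorem 3:* Suppose that Assumption 1 and (3) hold. With probability at least $1-3e^{-L}$ over $X$, simultaneously for all $k$-sparse $\beta_0$, all $u\in\mathbb R^n$ and all contaminations,
$$\|\hat\beta-\beta_0\|\le\frac{4\|u\|_1}{\kappa n}.$$
In particular, $\hat\beta=\beta_0$ when $u=0$.

*Proof:* Section S.III.

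*Remark 5:* With $m=o=0$, a linear program recovers every $k$-sparse vector from $C\kappa^{-2}k\log(ep/k)$ measurements. The moment requirement of [8] is therefore a property of basis pursuit, and convex programming can avoid it.

*Remark 6:* Condition (3) allows $c\kappa^2n$ outlying responses and $c\kappa^2n/k$ bad leverage points, with an error bound that is uniform in $\beta_0$. We do not claim such a bound for contamination near one half. There is evidence that a constant fraction of bad leverage points forces efficient methods to use about $k^2$ observations, even for Gaussian predictors [20].

## VII. Fewer Than Two Moments

Let $\mathbb Q$ be a reference law for $(y,X)$. A statistic has *column degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on $y$ and on at most $D$ columns of $X$. This includes all polynomials of degree at most $D$ when the moments under $\mathbb Q$ are finite.

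*Theorem 4:* Fix $\alpha\in(1,2)$ and any error law $F$. Put $\gamma=(2-\alpha)/(16\alpha)$ and $b=\lceil1/\gamma\rceil$. Let $k\to\infty$ with $p=k^{2b+3}$ and $n\le k^{1+\gamma}$. For each $k$-set $S$ there is a law $G_S$ of $x$ satisfying
$$\mathbb E|x^\top v|\ge\|v\|/10,\qquad \mathbb E|x^\top v|^\alpha\le\|v\|^\alpha\qquad(v\in\mathbb R^p), \tag{4}$$
such that the following holds.

Let $\mathbb P$ be the law of the clean sample when $S$ is uniform, $x\sim G_S$ and $\beta_0=5\cdot\mathbf 1_S/\sqrt k$. There is a law $\mathbb Q$, under which $y$ is independent of $X$, such that
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}f}+\sqrt{\operatorname{Var}_{\mathbb Q}f}\Big)$$
uniformly over all $f\in L^2(\mathbb P)$ of column degree at most $k^{1/4}$.

*Proof:* Section S.V.

*Remark 7:* Take standard Gaussian errors and $n=\lfloor k^{1+\gamma}\rfloor$, which is polynomially larger than $k\log p$. Minimizing the loss $1-e^{-t^2}$ over the $\binom pk$ candidates is consistent, by the Hoeffding and Paley–Zygmund inequalities. Any consistent estimator distinguishes $\mathbb P$ from $\mathbb Q$ by predicting the signs of held-out responses. Theorem 4 says that no low-degree statistic separates the two laws.

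This is the usual low-degree evidence for computational hardness [22]. It is not a lower bound against all algorithms. Noise matters for this interpretation, because lattice methods solve some noiseless problems [25].

## VIII. Conclusion

Two moments of the predictors, and none of the errors, allow uniform recovery, minimax estimation and exact variable selection in polynomial time. Within the low-degree framework, the exponent two cannot be lowered. The constants have not been optimized, and no simulations are reported. It remains open whether efficient methods can tolerate substantially more than $n/k$ bad leverage points under Assumption 1.

---

# Supplemental Material

## S.I. The clipped design

Besides Bernstein's and Hoeffding's inequalities, symmetrization and contraction, we use four standard facts from [26], [27].

- **(F1)** A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$.
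- **(F2)** For i.i.d. data and a separable class with $|f|\le M$ and $\mathbb Ef^2\le V$, let $Y$ be the supremum of the absolute differences between empirical and true means. Then $Y\le2\mathbb EY+C(\sqrt{Vt/n}+Mt/n)$ with probability at least $1-e^{-t}$.
- **(F3)** Consider independent positive semidefinite $k\times k$ matrices of norm at most $R$, whose sum has mean $\preceq\mu I$. For $t\ge\mu$, the norm of the sum exceeds $t$ with probability at most $k(e\mu/t)^{t/R}$.
- **(F4)** Let $\zeta$ be uniform on $\{\pm1\}^n$, and let $\zeta^i$ be $\zeta$ with entry $i$ flipped. If $\sum_i(f(\zeta^i)-f(\zeta))^2\le V$ everywhere, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/V}$.

*Lemma 1:* Let Assumption 1 hold, $s\ge1$ and $L\ge\log(ep/s)$. Each of the following holds with probability at least $1-e^{-L}$.

(a) Fix $r>0$ and a function $\phi(u,t)$ that is 1-Lipschitz in $t$, with $\phi(u,0)=0$. Then
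$$\sup_{\|v\|_{(s)}\le r}\Big|\frac1n\sum_i\phi(u_i,w_i^\top v)-\mathbb E\phi(u,x^\top v)\Big|\le C\ell\sqrt s\,r.$$

(b) For all $v$ and all $a_i\in[0,1]$ with $\sum_ia_i\le7sL$,
$$\frac1n\sum_ia_i|w_i^\top v|\le C\ell\sqrt s\,\|v\|_{(s)}.$$

*Proof:* (a) Replacing $\phi(u,t)$ by $\phi(u,rt)/r$, we may take $r=1$. Since $(|t|-T)_+\le t^2/(4T)$,
$$\mathbb E|(x-w)^\top v|\le\|v\|_1/(4T)\le\ell\sqrt s.$$
We may therefore center at $\mathbb E\phi(u,w^\top v)$.

Let $\xi=n^{-1}\sum_i\zeta_iw_i$, with independent signs $\zeta_i$. By symmetrization and contraction, the expected supremum is at most $4\,\mathbb E\sup_v|\xi^\top v|$. For $z\ge6$, Bernstein's inequality gives
$$\Pr(|\xi_j|>z\ell)\le2\exp\Big(-\frac{Lz^2}{2+2z/3}\Big)\le2e^{-Lz}.$$
Hence $\mathbb E\sum_j(|\xi_j|-6\ell)_+^2\le4p\ell^2e^{-6L}\le4s\ell^2$. Moreover,
$$|\xi^\top v|\le6\ell\|v\|_1+\Big(\sum_j(|\xi_j|-6\ell)_+^2\Big)^{1/2}\|v\|.$$
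The expected supremum is thus at most $32\ell\sqrt s$. Apply (F2) with $M=T\sqrt s$, $V=s$ and $t=L$.

(b) Take $\|v\|_{(s)}=1$ and $R=1/(\ell\sqrt s)$. Part (a), applied to $(|t|-R)_+$, bounds the left side by $7s\ell^2R+1/(4R)+C\ell\sqrt s$. ∎

Clipping can inflate the covariance matrix, because it destroys cancellations between coordinates. The next lemma shows that a row normalization undoes this.

*Lemma 2:* Let Assumption 1 hold, fix $S$ with $|S|=k$, and put $h_i=\|w_{iS}\|^2/T^2$. With probability at least $1-ke^{-L}$,
$$\sum_i\frac{w_{iS}w_{iS}^\top}{1+h_i}\preceq30nI .$$

*Proof:* At most $h_i$ entries of $x_{iS}$ are clipped. For $v$ supported on $S$, Cauchy–Schwarz over those entries gives
$$(w_i^\top v)^2\le2(x_i^\top v)^2+2h_i\sum_jv_j^2x_{ij}^2 .$$
Each summand in the lemma therefore has mean $\preceq4I$. Its norm is at most $T^2=n/L$. Apply (F3) with $\mu=4n$ and $t=30n$. ∎

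## S.II. Proof of Proposition 1

The covariance is the identity. By symmetry and the inequalities of Jensen and Khintchine, $\mathbb E|x^\top v|\ge\mathbb E|x_{11}|\,\|v\|/\sqrt2$. So Assumption 1 holds.

Choose $n$ disjoint blocks of $\lceil n^{2\nu+1}\rceil$ columns outside $S$. From block $i$, select the column whose entry in row $i$ has the largest modulus. The selected columns form an $n\times n$ matrix $M$.

Since $\Pr(|x_{11}|>n^2)\ge c(\nu)n^{-2\nu}$, all diagonal entries of $M$ exceed $n^2$ in modulus with probability tending to one. The off-diagonal entries were not used in the selection, so their Frobenius norm is $O_P(n)$. The same is true of $X_S$. With probability tending to one, we thus have $\|M^{-1}\|\le2n^{-2}$ and $\|X_j\|\le n^{5/4}$ for every column $j\in S$.

Each such column is then a combination of irrelevant columns, with coefficients of $\ell_1$-norm at most $2n^{-1/4}$. If $\beta_j\ne0$, transfer its contribution to those columns. The residuals do not change. The penalty changes by at most $\lambda|\beta_j|(2Kn^{-1/4}-1/K)$, which is negative for large $n$. ∎

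## S.III. Proofs of Theorems 1 and 3

Put $s=k+o/L$ and $\theta=\ell\sqrt s=\sqrt{(kL+o)/n}$. We derive one basic inequality and apply it twice.

### A. Step 1: The basic inequality

For a fixed set of $k$ columns, the expected number of rows clipped on that set is at most $nk/T^2=kL$. There are at most $e^{kL}$ such sets. By (F1), with probability at least $1-e^{-L}$, each of them has at most $6kL$ clipped rows. We work on this event and that of Lemma 1(b).

Let $O$ consist of the rows that are contaminated or are clipped on $S$. Then $|O|\le o+m+6kL\le7sL$. For $i\notin O$,
$$\tilde y_i-\tilde w_i^\top(\beta_0+v)=u_i-w_i^\top v.$$

Let $Q(v)$ be the objective (1) at $\beta_0+v$ minus its value at $\beta_0$. The loss is 1-Lipschitz, and $\tilde w_i=w_i$ except in $m$ rows. Therefore
$$Q(v)\ge D(v)-\frac2n\sum_{i\in O}|w_i^\top v|-\frac{mT}n\|v\|_1+A\ell\big(\|v\|_1-2\sqrt k\|v\|\big),$$
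where $D(v)=n^{-1}\sum_{i=1}^n(|u_i-w_i^\top v|-|u_i|)$.

We have $mT/n\le\ell$ and $\ell\|v\|_1\ge\theta(\|v\|_{(s)}-\|v\|)$. Lemma 1(b) now gives
$$Q(v)\ge D(v)+(A-C_0)\theta\|v\|_{(s)}-3A\theta\|v\| \tag{S1}$$
for an absolute constant $C_0$. Let $C_1$ be the constant in Lemma 1(a), and set $A=C_0+C_1+1$.

### B. Step 2: Proof of Theorem 3

Lemma 1(a) with $\phi=|t|$ and homogeneity give, for all $v$ and $u$,
$$D(v)\ge\kappa\|v\|-C_1\theta\|v\|_{(s)}-2\|u\|_1/n .$$
By (3), $3A\theta\le\kappa/2$. Hence (S1) yields $Q(v)\ge\kappa\|v\|/2-2\|u\|_1/n$. The claim follows from $Q(\hat\beta-\beta_0)\le0$. The three events used depend only on $X$. ∎

### C. Step 3: Proof of Theorem 1

The function $t\mapsto\mathbb E(|u-t|-|u|)$ vanishes at zero and has derivative $2F(t)-1$ almost everywhere. By Assumption 2, it dominates the even convex function $\chi$ with $\chi(0)=0$ and $\chi'(t)=\min(t,\sigma)/(2\sigma)$ for $t\ge0$. Jensen's inequality gives
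$$\mathbb E(|u-x^\top v|-|u|)\ge\chi(\kappa\|v\|)=\frac{\kappa^2\|v\|^2}{4\sigma}\qquad\text{if }\kappa\|v\|\le\sigma.$$

Let $r=10A^2\sigma\theta/\kappa^2$, so that $\kappa r\le\sigma$ by (3). Apply Lemma 1(a) to $\phi(u,t)=|u-t|-|u|$. For $\|v\|_{(s)}=r$, inequality (S1) becomes
$$Q(v)\ge\theta r+\frac{\kappa^2\|v\|^2}{4\sigma}-3A\theta\|v\|\ge\theta r-\frac{9A^2\theta^2\sigma}{\kappa^2}>0.$$
Since $Q$ is convex and $Q(0)=0$, every minimizer has $\|v\|\le\|v\|_{(s)}<r$. The events used do not depend on $\beta_0$ or on the contamination. ∎

## S.IV. Proof of Theorem 2

Rescale so that $\sigma=1$. Constants in this section may depend on $\kappa$. The proof has four steps.

- *Step 1* shows that the losses have restricted curvature.
- *Step 2* bounds an oracle estimator and its score coordinatewise.
- *Step 3* bounds the gradient of $\mathcal L_J$ at the oracle in terms of the number of selection errors.
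- *Step 4* shows that each stage halves that number.

Write $\omega_i(J)=(1-\|w_{iJ}\|^2/T^2)_+$ for the clean weights, and put $\omega_i=\omega_i(S)$. Let $W$ have rows $w_i^\top$ and columns $W_j$. Let $\mathcal C=\{v:\|v\|_1\le6\sqrt k\|v\|\}$. We work on the following events, which depend only on $X$ and the $|u_i|$.

1. $\|W_j\|^2\le6n$ for all $j$. This follows from (F1) applied to $w_{ij}^2/T^2$.
2. The bound of Lemma 2 holds.
3. $\sum_i\psi(u_i)^2\le2\eta n$. This follows from Hoeffding's inequality.
4. Lemma 1(b) holds for $s=1,\dots,k+1$.
5. Each $v\in\mathcal C$ satisfies $\sum_i|w_i^\top v|\le2n\|v\|$, and $|w_i^\top v|\ge\kappa\|v\|/4$ in at least $\kappa^2n/4$ rows.

For event 5, apply Lemma 1(a) with $s=36k$ to $|t|$ and to $\min(|t|,1/\kappa)$. For unit $v$, the second function has expectation at least $3\kappa/4$. Its empirical mean is then at least $\kappa/2$, which gives the count. The five events together fail with probability at most $Cpe^{-L}$.

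### A. Proof of step 1

Let $r_0=\kappa^2/100$ and $|J\triangle S|\le k$. Take $\Delta$ supported on $S$ and $v\in\mathcal C$, both of norm at most $r_0$. Discard the following rows:

- the contaminated rows, of which there are at most $L$;
- those with $\|w_{i,J\cup S}\|^2\ge T^2/2$, at most $24kL$ by event 1;
- those with $|u_i|>1$, at most $4\eta n$ by event 3;
- those with $|w_i^\top\Delta|>1$ or $|w_i^\top v|>1$, at most $4r_0n$ by event 5.

For small $\eta$ and $n\ge CkL$, at least $\kappa^2n/8$ of the remaining rows satisfy $|w_i^\top v|\ge\kappa\|v\|/4$. They have weight at least $1/2$ and are not clipped on $S$. Their residuals at $\beta_0+\Delta+tv$ lie in $[-3,3]$ for $0\le t\le1$. Hence
$$\frac{d^2}{dt^2}\mathcal L_J(\beta_0+\Delta+tv)\ge c_0\|v\|^2,\qquad 0\le t\le1, \tag{S2}$$
with $c_0=\kappa^4\rho''(3)/256$. This holds for every contamination and every choice of the signs of the errors.

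### B. Proof of step 2

Condition on $X$ and the $|u_i|$. By symmetry, we may write $u_i=\zeta_i|u_i|$ with $\zeta$ uniform on $\{\pm1\}^n$. Let $Z$ have rows $z_i^\top$, where $z_i=w_{iS}\mathbf 1\{h_i<1\}$. Then $\|z_i\|\le T$, and $\|Z\|^2\le60n$ by event 2.

Rows with $\omega_i>0$ are not clipped on $S$. On clean data and for $\Delta$ supported on $S$, we therefore have
$$\mathcal L_S(\beta_0+\Delta)=\frac1n\sum_i\omega_i\rho(u_i-z_i^\top\Delta).$$
By (S2), this function is $c_0$-strongly convex on $\|\Delta\|\le r_0$. Its gradient at zero has norm at most $\sqrt{120\eta}$. Choose $\eta$ so that $2\sqrt{120\eta}<c_0r_0$. For every $\zeta$, there is then a unique minimizer $\Delta(\zeta)$, and it lies inside that ball.

Define
$$\beta^\circ=\beta_0+\Delta(\zeta),\qquad q_i(\zeta)=\omega_i\psi(u_i-z_i^\top\Delta(\zeta)),\qquad g=W^\top q/n.$$
Optimality gives $Z^\top q=0$, so $g_S=0$. We claim that, with conditional probability at least $1-4pe^{-L}$,
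$$\|\beta^\circ-\beta_0\|_\infty\le C_2\ell,\qquad\|g\|_\infty\le C_2\ell. \tag{S3}$$

Fix $\zeta$ and let $\delta_i=\Delta(\zeta^i)-\Delta(\zeta)$. Flipping one sign changes the gradient by at most $2T/n$. Strong convexity therefore gives $\|\delta_i\|\le2T/(c_0n)$. Put
$$E=\operatorname{diag}\big(\omega_l\psi'(u_l-z_l^\top\Delta(\zeta))\big),\qquad H=Z^\top EZ,\qquad P_{il}=(z_l^\top\delta_i)^2.$$
By (S2), $H\succeq c_0nI$. Since $|\psi|\le1$ and $|\psi''|\le1$, Taylor's formula gives
$$q(\zeta^i)-q(\zeta)=-EZ\delta_i+R_i,\qquad |(R_i)_l|\le2\cdot\mathbf 1\{l=i\}+P_{il}.$$
The left side is annihilated by $Z^\top$. It follows that
$$\delta_i=H^{-1}Z^\top R_i,\qquad q(\zeta^i)-q(\zeta)=(I-EZH^{-1}Z^\top)R_i. \tag{S4}$$
The entrywise bound on $R_i$ also gives, for every $a\in\mathbb R^n$,
$$\sum_i(a^\top R_i)^2\le(2+\|P\|)^2\|a\|^2. \tag{S5}$$

We now bound $\|P\|$ in terms of itself. Its row sums satisfy
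$$\sum_lP_{il}=\|Z\delta_i\|^2\le CT^2/n=C/L.$$
For its column sums, use (S4) and (S5) with $a=ZH^{-1}z_l$:
$$\sum_iP_{il}\le(2+\|P\|)^2\|ZH^{-1}z_l\|^2\le C(2+\|P\|)^2/L .$$
The Schur test yields $\|P\|\le C(2+\|P\|)/L$. Since $L$ exceeds a large constant, $\|P\|\le1$.

We have $\|ZH^{-1}\|\le C/\sqrt n$, $\|EZH^{-1}Z^\top\|\le C$ and $\|W_j\|\le\sqrt{6n}$. By (S4) and (S5), every coordinate $f$ of $\Delta$ or of $g$ therefore satisfies
$$\sum_i(f(\zeta^i)-f(\zeta))^2\le C/n\qquad\text{for all }\zeta.$$
These coordinates are odd functions of $\zeta$, so they have mean zero. Fact (F4) and a union bound prove (S3).

### C. Proof of step 3

Let $d=|J\triangle S|\le k$ and $U=J\cup S$. We show that, for all $v$,
$$|\nabla\mathcal L_J(\beta^\circ)^\top v|\le C_3\ell\big(\sqrt{d+1}\,\|v\|+\|v_{U^c}\|_1\big). \tag{S6}$$

Put $a_i=|\omega_i(J)-\omega_i|$ for uncontaminated rows and $a_i=\omega_i$ for contaminated rows. For an uncontaminated row,
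$$\big|\omega_i(J)\psi(y_i-w_i^\top\beta^\circ)-q_i\big|\le a_i .$$
Indeed, the two residuals agree if $\omega_i>0$, and $q_i=0$ otherwise. A contaminated row with positive weight has $\|\tilde w_{iJ}\|\le T$, and so $|\tilde w_i^\top v|\le T(\|v\|+\|v_{J^c}\|_1)$. Since $mT/n\le\ell$,
$$|\nabla\mathcal L_J(\beta^\circ)^\top v|\le|g^\top v|+\frac1n\sum_ia_i|w_i^\top v|+\ell\big(\|v\|+\|v_{J^c}\|_1\big).$$

The first term is at most $C_2\ell\|v_{S^c}\|_1$. For the second, event 1 gives
$$\sum_ia_i\le\sum_{j\in J\triangle S}\|W_j\|^2/T^2+m\le(6d+1)L .$$
Event 4 with $s=d+1$ then bounds the contribution of $v_{S^c}$ by $C\ell(\sqrt{d+1}\|v\|+\|v_{S^c}\|_1)$.

To handle $v_S$, note that $a_i>0$ forces $\omega_i>0$ or $\omega_i(J)>0$. In both cases, $h_i\le1+\|w_{i,S\setminus J}\|^2/T^2$. Consequently,
$$\sum_ia_i^2(1+h_i)\le2\sum_ia_i+6dL\le18(d+1)L.$$
By Cauchy–Schwarz and event 2,
$$\frac1n\sum_ia_i|w_i^\top v_S|\le\frac1n\sqrt{18(d+1)L}\,\sqrt{30n}\,\|v\|\le C\ell\sqrt{d+1}\,\|v\|.$$
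Finally, $\|v_{S^c}\|_1$ and $\|v_{J^c}\|_1$ are each at most $\sqrt d\|v\|+\|v_{U^c}\|_1$. This proves (S6).

### D. Proof of step 4

Take $A'=2C_3$ and $B=\max\{C_2,12C_3/c_0\}$. Suppose that the objective in (2), with set $J$, is no larger at $\beta^\circ+v$ than at $\beta^\circ$. The penalty changes by at least $A'\ell(\|v_{U^c}\|_1-\sqrt d\|v\|)$. With (S6), this gives
$$\big[\mathcal L_J(\beta^\circ+v)-\mathcal L_J(\beta^\circ)-\nabla\mathcal L_J(\beta^\circ)^\top v\big]+C_3\ell\|v_{U^c}\|_1\le3C_3\ell\sqrt{d+1}\,\|v\|.$$
The bracket is nonnegative. Hence $\|v\|_1\le4\sqrt{2k}\|v\|$, so $v\in\mathcal C$. If $\|v\|\le r_0$, then (S2) bounds the bracket below by $c_0\|v\|^2/2$, and
$$\|v\|\le\tfrac12B\ell\sqrt{d+1}. \tag{S7}$$
The right side is less than $r_0$ because $n\ge CkL$. By convexity, (S7) holds on the whole sublevel set. In particular, minimizers exist and satisfy (S7).

By (S3), $|\beta_j^\circ|\ge2B\ell$ on $S$. Every variable misclassified by the threshold in (2) therefore has $|v_j|\ge B\ell$. Writing $d_t=|J_t\triangle S|$, we obtain
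$$d_0=k,\qquad d_{t+1}\le(d_t+1)/4 .$$
Since the $d_t$ are integers, $d_{t+1}\le d_t/2$. Thus $d_t=0$ for $t>\log_2k$. The sup-norm bound follows from (S3) and (S7) with $d=0$. The total failure probability is at most $Cpe^{-L}\le e^{-L/2}$. ∎

## S.V. Proof of Theorem 4

We construct the predictors, bound the likelihood ratio of a few columns, and then sum over sets of columns.

### A. Step 1: Construction

Put
$$\varepsilon=k^{-1/8},\qquad N=\lceil\varepsilon^{2/\alpha-2}\rceil,\qquad M=\frac{\sqrt k}{\varepsilon N},\qquad e_S=\mathbf 1_S/\sqrt k.$$
Then $k^{-2\gamma}\le\varepsilon N\le2k^{-2\gamma}$. For large $k$, we have $n\le M^2\le k^2/2$.

A row is $x=(G+M\xi)/5$, generated from a uniform sign $\zeta$ as follows. Outside $S$, all entries are independent of each other and of everything else. There $G_j$ is standard normal, and $\xi_j$ equals $\pm1$ with probability $1/(2M^2)$ each and zero otherwise.

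On $S$, let $G_S=\mu e_S+g^\perp$. Here $g^\perp$ is an independent standard Gaussian vector on the orthogonal complement of $e_S$ in $\mathbb R^S$. There are two types of rows.

- With probability $1-\varepsilon$, take $\mu=\zeta$ and $\xi_S=0$.
- With probability $\varepsilon$, take $\mu=(1-1/\varepsilon)\zeta$ and $\xi_S=\zeta\mathbf 1_R$, where $R$ is a uniform $N$-subset of $S$.

In both cases $x^\top\beta_0=\zeta$. On the other hand, $\mathbb E(\mu\mid\zeta)=0$, so $G$ is uncorrelated with $\zeta$.

To verify (4), write a unit vector as $v=ae_S+v^\perp+v_{S^c}$, with $v^\perp$ supported on $S$ and orthogonal to $e_S$. Then
$$5x^\top v=a\zeta+(g^\perp)^\top v^\perp+M\xi_S^\top v^\perp+(G+M\xi)^\top v_{S^c}.$$
The sum $\sum_{j\in R}v_j^\perp$ has mean zero and variance at most $N/k$. Hence
$$\mathbb E|M\xi_S^\top v^\perp|^\alpha\le\varepsilon(M^2N/k)^{\alpha/2}=\varepsilon(\varepsilon^2N)^{-\alpha/2}\le1.$$
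The $L^\alpha$-norm of $5x^\top v$ is thus at most $3+\sqrt2<5$.

For the lower bound, average over $\xi$. Jensen's inequality gives $5\,\mathbb E|x^\top v|\ge\mathbb E|a\zeta+\sqrt{1-a^2}\,G_0|\ge1/2$, where $G_0$ is an independent standard normal variable. This proves (4).

Under $\mathbb Q$, all columns are generated like those outside $S$, and $y_i=\zeta_i+u_i$. We allow $f$ to see $Y=(\zeta_i,u_i)_{i\le n}$ and the two parts $G,\xi$ of each column separately. This only enlarges the class of statistics.

### B. Step 2: The likelihood ratio of a few columns

In a column of $S$, the number of nonzero entries of $\xi$ is binomial with mean $n\varepsilon N/k\le2k^{-\gamma}$. Let $\mathcal E$ be the event that none of these $k$ numbers exceeds $b$. Then
$$\mathbb P(\mathcal E^c)\le k(2k^{-\gamma})^{b+1}\to0.$$
Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$. The set $S$ is still uniform under $\mathbb P'$.

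Fix $J\subset S$ with $1\le r=|J|\le k^{1/4}$. Let $\Lambda_J$ be the density, relative to $\mathbb Q$, of $Y$ and the columns in $J$ under $\mathbb P'(\cdot\mid S)$. By symmetry, it is the same for all $S\supset J$. We claim that
$$\mathbb E_{\mathbb Q}\Lambda_J^2\le(4e^{10}k^{2b})^r. \tag{S8}$$

Consider one row, before conditioning on $\mathcal E$, and fix $\zeta$. Put $t=\sqrt{r/k}$. Given $\mu$, the vector $G_J$ is standard Gaussian except along $\mathbf 1_J$, where it is $\mathcal N(t\mu,1-t^2)$. Its likelihood ratio has coefficients $t^l\mathrm{He}_l(\mu)/\sqrt{l!}$ in the orthonormal Hermite basis. Since $|\mu|\le1/\varepsilon$, Mehler's formula gives
$$\sum_{l\ge0}\frac{\varepsilon^{2l}\mathrm{He}_l(\mu)^2}{l!}=\frac{\exp\{\varepsilon^2\mu^2/(1+\varepsilon^2)\}}{\sqrt{1-\varepsilon^4}}\le4 .$$
As $t\le\varepsilon$, each of the two likelihood ratios has second moment at most 4. In their mixture, the coefficient with $l=1$ vanishes. The mixture therefore has second moment at most
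$$1+4(t/\varepsilon)^4=1+4r^2k^{-3/2}.$$

Let $\Lambda$ be the likelihood ratio of $(G_J,\xi_J)$ in this row, and let $j$ be the number of nonzero entries of $\xi_J$. Put $q_0=(1-M^{-2})^r$.

On $\{j=0\}$, $\Lambda$ is at most the mixture ratio divided by $q_0$. A pattern with $j\ge1$ has $\mathbb Q$-probability at least $q_0(2M^2)^{-j}$. Under $\mathbb P$, such patterns occur only in rows of the second type, with total conditional probability at most $rN/k$. Thus
$$\mathbb E_{\mathbb Q}\big[\Lambda^2(2M^2)^{-j}\big]\le q_0^{-1}\Big(1+4r^2k^{-3/2}+4\varepsilon^2\frac{rN}k\Big)\le e^{10r/n}.$$
The last step uses $n\le M^2$, $nr\le k^{3/2}$ and $n\varepsilon^2N\le k$.

On $\mathcal E$, the columns in $J$ contain at most $br$ nonzero entries of $\xi$. So $\Lambda_J$ is at most $\mathbb P(\mathcal E)^{-1}$ times the product of the row ratios, restricted to $\{\sum_ij_i\le br\}$. The indicator of this set is at most $(2M^2)^{br-\sum_ij_i}$. Independence of the rows now gives $\mathbb E_{\mathbb Q}\Lambda_J^2\le4(2M^2)^{br}e^{10r}$, which proves (S8).

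### C. Step 3: Summation

Let $f$ have column degree at most $k^{1/4}$, with $\mathbb E_{\mathbb Q}f=0$. Conditionally on $Y$, take its Efron–Stein decomposition over the independent columns:
$$f=\sum_{|J|\le k^{1/4}}f_J.$$
The terms are orthogonal under $\mathbb Q$. Each $f_J$ depends only on $Y$ and the columns in $J$, and it averages to zero over any one of those columns. Its mean under $\mathbb P'(\cdot\mid S)$ therefore vanishes unless $J\subset S$, an event of probability at most $(k/p)^{|J|}$.

By Cauchy–Schwarz, (S8) and $p=k^{2b+3}$,
$$\Big|\sum_{J\ne\emptyset}\mathbb E_{\mathbb P'}f_J\Big|^2\le\operatorname{Var}_{\mathbb Q}f\,\sum_{r\ge1}p^r\Big(\frac kp\Big)^{2r}(4e^{10}k^{2b})^r=O(1/k)\operatorname{Var}_{\mathbb Q}f .$$

For any $f'\in L^2(\mathbb P)$, Cauchy–Schwarz also gives
$$|\mathbb E_{\mathbb P'}f'-\mathbb E_{\mathbb P}f'|\le\frac{\sqrt{\mathbb P(\mathcal E^c)}}{\mathbb P(\mathcal E)}\sqrt{\operatorname{Var}_{\mathbb P}f'}.$$
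Apply this first to $f_\emptyset$, which has the same law under $\mathbb P$ and $\mathbb Q$. It shows that $|\mathbb E_{\mathbb P'}f_\emptyset|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$. Applied to $f$ itself, it shows that $|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb P}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P}f}$. Adding the three bounds proves the theorem. ∎
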